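\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{indentfirst}
\usepackage[margin=1.2in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}

\begin{document}

\title{Opaque Announcements and Strategy-Proofness:\\ A One-Mechanism Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{gm} show that no opaque announcement guarantees strategy-proofness, provided that the preference domain is rich and no two outcomes leave everyone indifferent. We give a shorter proof under the same assumptions. It constructs one manipulable mechanism directly, by fixing its outcomes at two problems. The simplification is modest, since the two deviations involved are those of the original proof. An example with one individual and three outcomes shows that neither deviation can be dropped. For one individual with strict preferences over finitely many outcomes, we also show that richness is necessary.
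\end{abstract}

\section{Introduction}

The published rules of a clearinghouse need not determine its allocation. A school district, for instance, may say how many seats it reserves and leave open the order in which it fills them, although that order matters \citep{dkps}. \citet{gm} call such an announcement \textit{opaque}. Their main theorem says that every opaque announcement is compatible with some manipulable mechanism, as long as the domain is rich and no two outcomes leave everyone indifferent. This note gives a direct proof of that theorem.

The whole argument can be seen with one individual, Carla, who may hold any strict ranking of three outcomes $a$, $b$, and $c$. Write $abc$ for the ranking with $a$ first and $c$ last. Suppose the announcement allows both $a$ and $b$ after the report $abc$. Fix any outcome that it allows after the report $acb$.
\begin{enumerate}
\item If that outcome is $a$, let the planner answer $abc$ with $b$. When Carla's ranking is $abc$, she gains by reporting $acb$.
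\item If it is $b$ or $c$, let the planner answer $abc$ with $a$. When Carla's ranking is $acb$, she gains by reporting $abc$.
\end{enumerate}

The general proof (Theorem \ref{thm:main}) is about as long as this example. The original proof, which is the only earlier one we know, sets up two mechanisms that agree at all problems but one. It assumes that one of them is strategy-proof, derives a restriction on its outcome at a second problem, and transfers the restriction to the other mechanism. By fixing the outcome at the second problem first, we dispense with the pair of mechanisms, the provisional assumption, and the transfer.

The original proof is already short, and we claim only to simplify its structure. The choice of the two problems and the two deviations between them are due to \citet{gm}. We have not found an argument with different ingredients, and there is little room for one. In Carla's environment, either deviation can be the \textit{only} profitable deviation that an opaque announcement admits (Theorem \ref{thm:two}). Moreover, for one individual with strict preferences over finitely many outcomes, the impossibility fails on every domain that is not rich (Theorem \ref{thm:rich}).

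Section \ref{sec:model} gives the definitions, and Section \ref{sec:main} contains the complete proof. Section \ref{sec:other}, which the proof does not use, establishes the two complementary results. Section \ref{sec:lit} reviews earlier work, and Section \ref{sec:conclusion} closes with an open question.

\section{Framework}\label{sec:model}

The model is that of \citet{gm}. The set $I$ of individuals and the set $X$ of outcomes are finite, and $|X|\geq 3$. A profile $R=(R_i)_{i\in I}$ lists a complete and transitive relation $R_i$ on $X$ for each individual. The strict part of $R_i$ is $P_i$. A \textit{domain} is a set $\mathcal R$ of profiles, whose members are called \textit{problems}. It need not be a product set.

The triple $(I,X,\mathcal R)$ is an \textit{environment} if it meets two conditions.
\begin{itemize}
\item \textbf{No common indifference.} For every $R\in\mathcal R$ and all distinct $x,y\in X$, some $i\in I$ has $x\,P_i\,y$ or $y\,P_i\,x$.
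\item \textbf{Richness.} Whenever $R\in\mathcal R$ and $x\,P_i\,y$, there is a problem $R'=(R_i',R_{-i})\in\mathcal R$ with $R_i'\neq R_i$ such that
\begin{equation}\label{eq:rich}
x\,P_i\,z\implies x\,P_i'\,z\qquad\text{for all }z\in X.
\end{equation}
\end{itemize}

An \textbf{announcement} $\Pi$ assigns a nonempty set $\Pi(R)\subseteq X$ to each problem $R$. It is \textbf{fully transparent} if all these sets are singletons, and \textbf{opaque} otherwise. A \textbf{possible mechanism} is a map $\varphi:\mathcal R\to X$ with $\varphi(R)\in\Pi(R)$ for every $R$. It is \textbf{strategy-proof} if $\varphi(R)\,R_i\,\varphi(R')$ for every $i\in I$ and all problems $R$ and $R'=(R_i',R_{-i})$. The announcement \textbf{guarantees} strategy-proofness if all its possible mechanisms are strategy-proof.

\section{Main Result}\label{sec:main}

\begin{theorem}[\citealp{gm}]\label{thm:main}
In every environment, the announcements that guarantee strategy-proofness are exactly the fully transparent ones whose only possible mechanism is strategy-proof.
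\end{theorem}

\begin{proof}
For fully transparent announcements, the claim holds by definition. Let $\Pi$ be opaque. Since there is no common indifference, there are $R$, $i$, and $x,y\in\Pi(R)$ with $x\,P_i\,y$. Take $R'\neq R$ as given by richness. Let $\varphi$ select arbitrarily from $\Pi$ at all problems other than $R$, and put $z=\varphi(R')$.
\begin{enumerate}
\item If $z\,P_i\,y$, set $\varphi(R)=y$. At $R$, individual $i$ gains by reporting $R_i'$.
\item Otherwise $x\,P_i\,y\,R_i\,z$, so $x\,P_i'\,z$ by \eqref{eq:rich}. Set $\varphi(R)=x$. At $R'$, individual $i$ gains by reporting $R_i$.
\end{enumerate}
Thus $\varphi$ is a possible mechanism that is not strategy-proof.
\end{proof}

\section{Other Results}\label{sec:other}

The proof considers two deviations and invokes richness once. We now check that none of these can be omitted.

Given $\Pi$, a \textbf{profitable deviation} consists of an individual $i$, a true problem $Q$, a reported problem $Q'=(Q_i',Q_{-i})\neq Q$, and outcomes $u\in\Pi(Q)$ and $v\in\Pi(Q')$ such that $Q_i$ ranks $v$ strictly above $u$. Every manipulation of a possible mechanism is a profitable deviation.

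\begin{theorem}\label{thm:two}
Consider the environment with one individual, three outcomes, and all six strict rankings. For each of the two cases in the proof of Theorem \ref{thm:main}, there is an opaque announcement whose only profitable deviation is the one exhibited in that case.
\end{theorem}

\begin{proof}
Let $X=\{a,b,c\}$. The domain is rich: for the first outcome of a ranking, swap the last two outcomes, and for the second, swap the first two. For $z\in\{a,c\}$, let
\[
\Pi_z(abc)=\{a,b\},\qquad \Pi_z(acb)=\{z\},
\]
and let $\Pi_z$ allow only the top outcome at each of the other four rankings. Applied to $\Pi_z$, the proof of Theorem \ref{thm:main} must take $R=abc$, $x=a$, $y=b$, and $R'=acb$. A profitable deviation can start only from an outcome that is not at the top of the true ranking.

\textbf{Case 1.} $z=a$. The only such starting point is $b$ at $abc$. Only $a$ improves on it, and the only misreport that allows $a$ is $acb$. Hence the unique profitable deviation goes from $y$ at $R$ to $z$ at $R'$.

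\textbf{Case 2.} $z=c$. The starting points are $b$ at $abc$ and $c$ at $acb$. Only $a$ improves on either, and $a$ is allowed only at $abc$. Hence the unique profitable deviation goes from $z$ at $R'$ to $x$ at $R$.
\end{proof}

With one individual, the absence of common indifference means that all rankings are strict. In that setting, Theorem \ref{thm:main} and the next result show that richness is exactly the condition under which opacity rules out a guarantee.

\begin{theorem}\label{thm:rich}
Suppose there is one individual, $X$ is finite, and $\mathcal R$ is a domain of strict rankings that is not rich. Then some opaque announcement guarantees strategy-proofness.
\end{theorem}

\begin{proof}
We drop the individual's index. Since richness fails, there are $R\in\mathcal R$ and $x\in X$ such that $L=\{z\in X: x\,P\,z\}$ is nonempty and every $R'\in\mathcal R\setminus\{R\}$ ranks some member of $L$ above $x$. Let $m(Q)$ be the best member of $L$ under a ranking $Q$, and define
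\[
\Pi(R)=\{x,m(R)\},\qquad \Pi(R')=\{m(R')\}\quad\text{for }R'\neq R.
\]
This announcement is opaque because $x\notin L$. At $R$, a misreport yields a member of $L$, which is no better than either $x$ or $m(R)$. At $R'\neq R$, every report yields a member of $L\cup\{x\}$, and the truthful report yields the best one. So there is no profitable deviation.
\end{proof}

\section{Related Literature}\label{sec:lit}

The closest work is \citet{gm}, to whom the model and Theorem \ref{thm:main} belong. Our comparison is with the August 2024 version of their paper. Our proof rearranges theirs and keeps their choice of $R$, $i$, $x$, $y$, and $R'$. Its remaining ingredients are classical. The case distinction is the negative transitivity of strict preference \citep[see][]{fishburn}: if $x\,P_i\,y$, then every $z$ satisfies $z\,P_i\,y$ or $x\,P_i\,z$. Testing both deviations between a ranking and a monotonic transformation of it is the usual way to derive monotonicity from strategy-proofness \citep{ms}.

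An announcement is formally a social choice correspondence, and the manipulation of correspondences has a long literature \citep{kelly,bds,cz}. Under the extension of \citet{kelly}, one set is weakly preferred to another if each member of the first is weakly preferred to each member of the second. Kelly-strategy-proofness forbids a misreport from producing a strictly preferred set, and many multi-valued rules satisfy it when preferences are strict (\citealp{brandt}; see also \citealp{nehring}). A guarantee demands more, namely that the truthful set be weakly preferred to every set that a misreport produces.

A separate line of research asks whether a planner who announces a single mechanism can depart from it undetected \citep{al,moller}. Here the planner never departs from the announcement.

\section{Conclusion}\label{sec:conclusion}

On a rich domain without common indifference, two allowed outcomes at one problem suffice to build a manipulable mechanism. Whatever is selected at a suitable neighboring problem, one of the two creates an incentive to misreport. For a single individual with strict preferences over finitely many outcomes, richness is also necessary for the impossibility. We have not determined the corresponding necessary and sufficient condition for several individuals.

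\end{document}
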